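# Optimal Finite Sample Bounds for Copula Selection with Unknown Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenzer and Elidan [2014] bound the number of samples needed to identify a bivariate copula family when the marginals and Spearman's rho are given. We remove both assumptions, allow any dimension, and obtain the best possible constant. This constant, Δ, is the Chernoff information between the families, minimized over their parameters and over all marginals. We show that Δ is the minimax error exponent for arbitrary closed families. Our main result is that, for smooth parametric families, the rank likelihood attains the minimax error up to a polynomial factor at every sample size. Error α therefore requires exactly $\log(1/\alpha)/\Delta+O(\log\log(1/\alpha))$ samples, although the marginals form an infinite-dimensional nuisance parameter. The same holds for the unbounded Gaussian, Clayton and Gumbel densities, with the remainder cubed.

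## 1 INTRODUCTION

Learning a mixed copula network involves choosing a copula family for each of many groups of variables. All of these choices should be right at once, so we need to know how fast the error of a single choice decreases with the sample size $M$.

The main theorem of Tenzer and Elidan [2014, Theorem 5.3] gives one answer. Their HELM procedure compares the cell frequencies on a fixed grid with the cell probabilities, or *signatures*, of $L$ bivariate copulas. Its error is at most $\alpha$ once $M\ge\delta^{-1}\log(L(L-1)/\alpha)$, where $\delta$ is the smallest Chernoff information between two signatures. The proof treats the cell counts as multinomial, which requires known marginals. It also takes Spearman's rho as known, so that each family reduces to one copula. In practice neither is available, and Example 5.9 shows that without the marginals $\delta$ can be too optimistic by an arbitrarily large factor.

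In this work the marginals and the parameters are unknown. We identify the constant $\Delta$ that replaces $\delta$, and prove that for smooth parametric families

$$
\frac{e^{-(M+1)\Delta}}{16(M+1)}\ \le\ \text{minimax error}\ \le\ L\,M^{O(1)}e^{-M\Delta},
$$

with an explicit power of $M$. The lower bound applies to every procedure, while the upper bound uses only ranks. We also show that a variant of HELM with movable grid lines attains the exponent $\Delta$ with no smoothness assumptions at all.

The difficulty lies in the polynomial factor. A fixed grid generally loses part of the exponent, and a union bound over a growing grid costs more than any polynomial. We instead record only how many observations fall in each of a constant number of intervals. Given these counts, we expand the likelihood around least favorable positions of the order statistics, and control the sum over all rankings with an inequality for permanents.

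## 2 BACKGROUND

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $d,L,M\ge2$.

**Copulas and Ranks**

A copula is a distribution on $[0,1]^d$ with uniform marginals. We use one symbol for a distribution and its CDF. A distribution $P$ with continuous marginals $F_k$ equals $C_P(F_1,\dots,F_d)$ for a unique copula $C_P$, which is unchanged by strictly increasing maps of the coordinates. Copulas are 1-Lipschitz in each argument [Nelsen, 2006], so

$$
\|C_P-C_Q\|_\infty\le(d+1)\|P-Q\|_\infty. \tag{1}
$$

The *rank array* of a sample is $R=(R_1,\dots,R_M)$, where $R_m\in[M]^d$ lists the ranks of observation $m$. Each coordinate of $R$ is a permutation of $[M]$. The probability $\Lambda_C(R)$ of observing $R$ depends only on the copula $C$, and is called the *rank likelihood*.

**Chernoff Information**

For distributions with densities $p,q$ relative to a common measure, let

$$
\mathrm{Ch}(P,Q)=-\log\inf_{0<\lambda<1}\int p^{1-\lambda}q^\lambda .
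$$

By Jensen's inequality, every distribution $\Gamma$ satisfies

$$
\mathrm{Ch}(P,Q)\le\max\{\mathrm{KL}(\Gamma\|P),\mathrm{KL}(\Gamma\|Q)\}. \tag{2}
$$

On finite sets we write $\mathrm{KL}(\gamma\|p)=\sum\gamma\log(\gamma/p)$ even when $p$ is not normalized.

**The Selection Problem**

Let $\mathcal C_1,\dots,\mathcal C_L$ be families of copulas. Let $\mathcal P_l$ contain all distributions on $\mathbb R^d$ with continuous marginals and copula in $\mathcal C_l$. A rule sees $M$ i.i.d. observations and returns an index $\hat l$. Define

$$
\mathbf{err}_M=\max_l\sup_{P\in\mathcal P_l}P^M(\hat l\ne l),
\qquad
\Delta=\min_{l\ne l'}\ \inf_{P\in\mathcal P_l,\,Q\in\mathcal P_{l'}}\mathrm{Ch}(P,Q).
$$

Let $M^*(\alpha)$ be the least $M$ for which some rule has $\mathbf{err}_M\le\alpha$.

If the families are at uniform distance at least $\varepsilon$ from each other, then (1) and $\mathrm{Ch}\ge1-\int\sqrt{pq}\ge\mathrm{TV}^2/2$ give $\Delta\ge\varepsilon^2/(2(d+1)^2)$. The set of all copulas is compact in the uniform norm, so disjoint closed families always have $\Delta>0$.

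## 3 RELATED WORKS

Earlier work falls into three groups. The first concerns copula selection and testing. Besides Tenzer and Elidan [2014], it includes the pseudo-likelihood ratio tests of Chen and Fan [2005] and the pattern-based tests of Baringhaus and Grübel [2026]. The rank likelihood was studied for copulas by Hoff [2007], and its local behavior for Gaussian copulas by Hoff et al. [2014]. These four works allow unknown marginals, but do not give optimal finite sample error bounds.

The second group concerns error exponents for i.i.d. data. Chernoff [1952] settled the case of two known distributions, Hoeffding [1965] treated multinomial hypotheses, and Li et al. [2018] treated separate finite-dimensional families. Our lower bound is a version of the tilting argument of Shannon et al. [1967].

The third group concerns large deviations of ranks. Hájek [1974] and Groeneboom et al. [1976] obtained optimal Bahadur slopes in problems where the ranks are uniform under the null hypothesis. Closest to our work, Borga et al. [2022] prove a large deviation principle for the ranks of a sample from any fixed bivariate copula. Their rate function already minimizes relative entropy over marginals, and our Theorem 5.4 can be viewed as a uniform, $d$-dimensional testing counterpart. A large deviation principle determines probabilities only up to a factor $e^{o(M)}$. We know of no earlier bound that reaches the optimal exponent of this problem with a polynomial factor, as Theorem 5.8 does.

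Our proofs also borrow several ideas. Treating grid lines as free parameters is standard for polychoric correlation [Olsson, 1979]. Splitting a space into few pieces and linearizing on each is familiar from nonlinear large deviations [Chatterjee and Dembo, 2016]. The use of Bregman's inequality for stochastic matrices with small entries is also known; see, for example, Balogh and Nguyen [2017].

## 4 RANK-BASED SELECTION

We consider two rules. Both break ties arbitrarily.

### 4.1 ELASTIC SIGNATURES

Fix $K\ge2$ with $M\ge2dK$. A grid $s$ cuts each axis of $[0,1]^d$ into $K$ intervals of arbitrary lengths. Let $\pi_s(C)$ be the table of its cell probabilities under $C$. The rule has three steps:

1. In each coordinate, cut at the observations of rank $\lceil iM/K\rceil$, for $1\le i<K$.
2. Discard these cut observations, and compute the frequency table $\hat\pi$ of the others.
3. Choose the $l$ that minimizes $I_l(\hat\pi)$, where $I_l(\pi)=\inf_{C\in\mathcal C_l}\inf_s\mathrm{KL}(\pi\|\pi_s(C))$.

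At least $M-dK\ge M/2$ observations remain, and each slab holds at most $M/K$ of them. Hence $\hat\pi$ lies in the set $\mathcal T_K$ of probability tables on $[K]^d$ whose univariate marginal masses are at most $2/K$. Put

$$
\Delta_K=\min_{l\ne l'}\inf_{\pi\in\mathcal T_K}\max\{I_l(\pi),I_{l'}(\pi)\}.
$$

### 4.2 MAXIMUM RANK LIKELIHOOD

The second rule chooses the $l$ that maximizes $\sup_{C\in\mathcal C_l}\Lambda_C(R)$. We analyze it under the following condition.

**Definition 4.1.** Let $B\ge1$. A family $\{C_\theta:\theta\in\Theta\subseteq[0,1]^r\}$ is *$(B,r)$-regular at $M$* if each $C_\theta$ is the copula of a probability density $f_\theta$ on $\mathbb R^d$ with the following properties.

- **(R1)** On $[0,1]^d$, the function $\ell_\theta=\log f_\theta$ is $C^2$, and
$$|\partial_k\ell_\theta|\le B,\qquad|\partial_k\partial_{k'}\ell_\theta|\le B^2,\qquad|\ell_\theta-\ell_{\theta'}|\le B\|\theta-\theta'\|_\infty.$$
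- **(R2)** For every $R$ we have $\Lambda_{C_\theta}(R)\le e\,V_\theta(R)$. Here $V_\theta(R)$ is the probability that $M$ draws from $f_\theta$ have rank array $R$ and all lie in $[0,1]^d$.

If $f_\theta$ is the copula density itself, (R2) is automatic. Other choices let us handle unbounded densities in Section 6. The definition places no restriction on the marginals of the data.

## 5 FINITE SAMPLE BOUNDS

We start with a lower bound for all rules, and then analyze the two rules above.

### 5.1 ARBITRARY RULES

**Lemma 5.1.** *For any distributions $P,Q$,*

$$
O_M:=\int\min(dP^M,dQ^M)\ge\frac{e^{-(M+1)\mathrm{Ch}(P,Q)}}{8(M+1)}.
$$

**Proof:** We may assume that $\mathrm{Ch}(P,Q)<\infty$. Restrict all integrals to $\{pq>0\}$, and put $n=M+1$ and $\phi=\log(q/p)$. For $\lambda\in[0,1]$, let $Z_\lambda=\int p^{1-\lambda}q^\lambda\ge e^{-\mathrm{Ch}(P,Q)}$, and let $\nu_\lambda$ have density $p^{1-\lambda}q^\lambda/Z_\lambda$. Let $\beta(\lambda)$ be the probability that $n$ independent values of $\phi$ under $\nu_\lambda$ have a nonnegative sum. By dominated convergence, $\beta$ is continuous.

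If $\beta(0)\ge1/2$, then $O_M\ge O_n\ge Z_0^n/2$. If $\beta(1)\le1/2$, then $O_M\ge O_n\ge Z_1^n/2$. Both cases give the claim.

Otherwise, choose $\lambda$ with $\beta(\lambda)=1/2$, and take independent values $\phi_1,\dots,\phi_n,\phi'_1,\dots,\phi'_n$ under $\nu_\lambda$. Put

$$
T_i=\sum_{m<i}\phi'_m+\sum_{m>i}\phi_m,\qquad \omega(t)=\min\{e^{-\lambda t},e^{(1-\lambda)t}\}.
$$

With probability $1/4$ we have $\sum\phi_i<0\le\sum\phi'_i$. On this event some $i$ satisfies $T_i+\phi_i<0\le T_i+\phi_i'$, and therefore

$$
\omega(T_i)\big(e^{-\lambda\phi_i}+e^{(1-\lambda)\phi'_i}\big)\ge1.
$$

For each fixed $i$ the two factors are independent. The first has mean $O_M/Z_\lambda^M$, and the second has mean at most $2/Z_\lambda$. Summing over $i$ gives $1/4\le2nO_M/Z_\lambda^n$. ∎

The errors of a rule under $P\in\mathcal P_l$ and $Q\in\mathcal P_{l'}$, with $l\neq l'$, sum to at least $O_M$. Optimizing over the pair gives:

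**Corollary 5.2.** *Every rule has $\mathbf{err}_M\ge e^{-(M+1)\Delta}/(16(M+1))$.*

### 5.2 ELASTIC SIGNATURES

**Lemma 5.3.** *If the families are closed in the uniform norm, then $\liminf_K\Delta_K\ge\Delta$.*

**Proof:** Suppose that $\Delta_K<D<\infty$ for infinitely many $K$. We show that $\Delta\le D$.

Along a subsequence there are fixed $l\ne l'$, tables $\pi^K\in\mathcal T_K$, copulas $C^K\in\mathcal C_l$ and $\tilde C^K\in\mathcal C_{l'}$, and a grid for each copula, such that both divergences from $\pi^K$ are below $D$. Let $\nu^K$ give the cells of the first grid the masses $\pi^K$, and be proportional to $C^K$ within each cell. Then $\mathrm{KL}(\nu^K\|C^K)<D$. Define $\tilde\nu^K$ in the same way from $\tilde C^K$.

Pass to weak limits $\nu,\tilde\nu,C,\tilde C$ along a further subsequence. We have $C\in\mathcal C_l$ and $\tilde C\in\mathcal C_{l'}$. Joint lower semicontinuity gives $\mathrm{KL}(\nu\|C)\le D$ and $\mathrm{KL}(\tilde\nu\|\tilde C)\le D$. In particular, $\nu$ and $\tilde\nu$ have continuous marginals $F_k$ and $\tilde F_k$, so the CDFs converge uniformly.

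The copulas of $\nu^K$ and $\tilde\nu^K$ agree on the grid of cumulative marginal masses of $\pi^K$, whose mesh is at most $2/K$. By the Lipschitz property and (1), $\nu$ and $\tilde\nu$ have the same copula.

Next choose continuous nondecreasing surjections $a_k,b_k:[0,1]\to[0,1]$ with $F_k\circ a_k=\tilde F_k\circ b_k$. If the marginals are strictly increasing, these are obtained by parametrizing the curve $F_k(a)=\tilde F_k(b)$ by $(a+b)/2$, and they are 2-Lipschitz. In general, mix each marginal with a vanishing multiple of the identity and apply the Arzelà–Ascoli theorem.

Define the CDFs

$$
P=C\circ a\in\mathcal P_l,\qquad Q=\tilde C\circ b\in\mathcal P_{l'},\qquad\Gamma=\nu\circ a=\tilde\nu\circ b.
$$

Composing a CDF with $a$ pushes the distribution forward under the generalized inverses of the $a_k$, and likewise for $b$. The data processing inequality therefore bounds $\mathrm{KL}(\Gamma\|P)$ and $\mathrm{KL}(\Gamma\|Q)$ by $D$. Now (2) gives $\Delta\le D$. ∎

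**Theorem 5.4.** *For arbitrary families, the elastic signature rule satisfies*

$$
\mathbf{err}_M\le(M+1)^{K^d+dK}e^{-(M-dK)\Delta_K}.
$$

*If the families are closed, $K\to\infty$ and $K^d\log M=o(M)$, then $-M^{-1}\log\mathbf{err}_M\to\Delta$. No rule has a larger exponent.*

**Proof:** The rule uses only ranks, so assume that the data come from $C\in\mathcal C_l$ itself. Let $s$ be the grid through the cut observations. If the rule selects $l'\neq l$, then

$$
\mathrm{KL}(\hat\pi\|\pi_s(C))\ge I_l(\hat\pi)=\max\{I_l(\hat\pi),I_{l'}(\hat\pi)\}\ge\Delta_K.
$$

Take a union bound over the at most $M^{dK}$ possible lists of indices of cut observations. For a fixed list, condition only on the values of the listed observations. This fixes a grid, and the other $M'\ge M-dK$ observations remain i.i.d. By the method of types [Cover and Thomas, 1991], their table has divergence at least $\Delta_K$ from its mean with probability at most $(M'+1)^{K^d}e^{-M'\Delta_K}$.

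This proves the bound. The remaining claims follow from Lemma 5.3 and Corollary 5.2. ∎

### 5.3 MAXIMUM RANK LIKELIHOOD

We now obtain the exponent $\Delta$ and a polynomial factor together. The first lemma handles the sum over rank arrays, and the second handles the integral over order statistics.

**Lemma 5.5.** *Partition each axis of $[M]^d$ into at most $b$ blocks. Let $\nu$ be a positive distribution on $[M]^d$ that changes by a factor of at most 2 when one coordinate moves within its block. Then $M$ independent draws from $\nu$ form a rank array with probability at most $e^{-dM}(eM)^{3db}$.*

**Proof:** Condition on coordinates $1,\dots,k-1$ of all draws, and on the blocks that contain their $k$th coordinates. For the $k$th coordinates to form a permutation, a block of size $n$ must receive exactly $n$ draws, with distinct values. The probability of distinct values is the permanent of an $n\times n$ row-stochastic matrix with entries at most $\min(1,2/n)$.

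Let $s=\max(1,\lfloor n/2\rfloor)$, so that $n/s\le3$. Each row has entries at most $1/s$, and is therefore a convex combination of uniform distributions on sets of size $s$. Bregman's inequality [Bregman, 1973] bounds the permanent of an $n\times n$ zero-one matrix with $s$ ones per row by $(s!)^{n/s}$. By multilinearity and $s!\le es(s/e)^s$, our permanent is at most

$$
s^{-n}(s!)^{n/s}\le e^{-n}(eM)^3.
$$

Multiply over the blocks, and then over $k$. ∎

**Lemma 5.6.** *Let $a_1,\dots,a_n>0$ sum to $h$, and put $x_i=a_1+\dots+a_i$. Suppose that $|w_i|\le1/(4h)$, and that $\mu=1/a_i+\sum_{i'\ge i}w_{i'}$ does not depend on $i$. Then*

$$
\int_{0<z_1<\dots<z_n<h}\exp\Big(\sum_iw_i(z_i-x_i)+\frac{\|z-x\|_2^2}{16h^2}\Big)dz\le3e^n\prod_ia_i .
$$

**Proof:** Some $a_i$ is at most $h/n$, so $\mu\ge3n/(4h)>0$. It follows that every $a_i\le2h/n$, and hence $\sum a_i^2\le2h^2/n$.

Substitute $z_i-z_{i-1}=a_iE_i$, with $z_0=0$. Summation by parts gives

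$$
\sum_iw_i(z_i-x_i)=\sum_ia_i(E_i-1)(\mu-1/a_i)=\mu(z_n-h)+n-\sum_iE_i\le n-\sum_iE_i.
$$

The integral is thus at most $e^n(\prod a_i)\,\mathbb E e^{Y/2}$, where the $E_i$ are now independent standard exponentials and

$$
W=\max_i\Big|\sum_{i'\le i}a_{i'}(E_{i'}-1)\Big|,\qquad Y=\frac{nW^2}{8h^2}\mathbf 1\{W\le h\}.
$$

For $|u|\le1/2$ we have $\mathbb Ee^{u(E_i-1)}\le e^{u^2}$. Doob's maximal inequality therefore gives

$$
\Pr(W\ge t)\le2\exp(-st+2s^2h^2/n)\qquad\text{for }0\le s\le n/(4h).
$$

For $t\le h$ we may take $s=nt/(4h^2)$. This yields $\Pr(Y>y)\le2e^{-y}$, and so $\mathbb Ee^{Y/2}\le1+\int_0^\infty e^{-y/2}dy=3$. ∎

The next lemma is the core of the argument.

**Lemma 5.7.** *Let $V$ and $\tilde V$ be the functions in (R2) for members of two different families, both $(B,r)$-regular at $M$. Then*

$$
\sum_R\min\{V(R),\tilde V(R)\}\le(eM)^{41d^2B}e^{-M\Delta}.
$$

**Proof:** Let $f,\tilde f$ be the two densities, with logarithms $\ell,\tilde\ell$ on the cube. Put $N=\lceil4dB\rceil$ and $h=1/N$, so that $dBh\le1/4$.

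For an array $z=(z_{k,i})_{k\in[d],i\in[M]}$ and $j\in[M]^d$, write $z[j]=(z_{1,j_1},\dots,z_{d,j_d})$. Sorting each coordinate of the sample gives

$$
V(R)=\int\exp\Big(\sum_m\ell(z[R_m])\Big)dz,
$$

where the integral is over $0<z_{k,1}<\dots<z_{k,M}<1$ for every $k$.

*Step 1: Splitting into types.* Cut $[0,1]$ into $N$ intervals of length $h$. The *type* $\tau$ of $z$ records how many entries of each row lie in each interval. There are at most $(M+1)^{dN}$ types. A type divides the ranks of each coordinate into at most $N$ consecutive blocks, one for each occupied interval.

Write $V=\sum_\tau V_\tau$ and $\tilde V=\sum_\sigma\tilde V_\sigma$ accordingly. Since $\min(V,\tilde V)\le\sum_{\tau,\sigma}\min(V_\tau,\tilde V_\sigma)$, we fix $\tau$ and $\sigma$ until the last step.

*Step 2: Least favorable positions.* A *spacing array* for $\tau$ is a positive array $a$ whose entries sum to $h$ over every block. It defines positions $x$: to get $x_{k,i}$, start at the left endpoint of the interval of its block, and add the spacings of that block up to rank $i$. In the same way, let $b$ be a spacing array for $\sigma$, with positions $y$. Set

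$$
p_a(j)=e^{\ell(x[j])}\prod_ka_{k,j_k},\qquad q_b(j)=e^{\tilde\ell(y[j])}\prod_kb_{k,j_k}.
$$

Let $\mathcal G$ be the set of distributions on $[M]^d$ with uniform marginals, and define

$$
D=\min_{\gamma\in\mathcal G,\,a,\,b}\max\{\mathrm{KL}(\gamma\|p_a),\mathrm{KL}(\gamma\|q_b)\}.
$$

The minimum is attained because

$$
\mathrm{KL}(\gamma\|p_a)=\sum_j\gamma(j)\log\gamma(j)-\mathbb E_\gamma\ell(x[j])-\frac1M\sum_{k,i}\log a_{k,i}
$$

is continuous and tends to infinity, uniformly in $\gamma$, when a spacing tends to zero.

Take a minimizing triple. Keeping $\gamma$ fixed, replace $a$ and $b$ by minimizers of their own divergences. The triple remains optimal. We fix it and write $p=p_a$ and $q=q_b$.

Let $w_{k,i}=\mathbb E_\gamma[\partial_k\ell(x[j])\mid j_k=i]$. Then $|w_{k,i}|\le B\le1/(4h)$. The first order condition for $a$ says that

$$
\frac1{a_{k,i}}+\sum_{i'\ge i\text{ in the block of }i}w_{k,i'}\quad\text{is constant on each block of }\tau. \tag{3}
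$$

Both divergences are convex in $\gamma$. By the minimax theorem, there is $\lambda\in[0,1]$ such that $\gamma$ minimizes $(1-\lambda)\mathrm{KL}(\cdot\|p)+\lambda\mathrm{KL}(\cdot\|q)$ over $\mathcal G$, with value $D$. The minimizer is positive, since $t\log t$ has slope $-\infty$ at zero and $\mathcal G$ contains the uniform table. Lagrange multipliers for the marginal constraints therefore give

$$
\gamma(j)=p(j)^{1-\lambda}q(j)^\lambda\exp\Big(\sum_k\xi_k(j_k)\Big). \tag{4}
$$

Taking logarithms and averaging under $\gamma$ shows that $\sum_{k,i}\xi_k(i)=MD$.

Write $\gamma(R)=\prod_m\gamma(R_m)$, and likewise for $p$ and $q$. A rank array uses each rank exactly once in each coordinate, so

$$
p(R)^{1-\lambda}q(R)^\lambda=e^{-MD}\gamma(R)\qquad\text{for every }R. \tag{5}
$$

*Step 3: Comparing $D$ with $\Delta$.* For each $k$, the intervals $(x_{k,i}-a_{k,i},x_{k,i})$ are disjoint and ordered. Choose a strictly increasing map of $\mathbb R$, with jumps allowed, that sends the $i$th interval affinely onto $(2i,2i+1)$.

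Let $P$ be the image of $f$ under these maps. It has continuous marginals and the same copula as $f$. On the cube $\prod_k(2j_k,2j_k+1)$, its density is at least $p(j)\exp(-B\sum_ka_{k,j_k})$. Construct $Q$ from $\tilde f$ and $b$ in the same way, and let $\Gamma$ have density $\gamma(j)$ on this cube.

Since $\mathbb E_\gamma\sum_ka_{k,j_k}\le d/M$, we get $\mathrm{KL}(\Gamma\|P)\le D+dB/M$. The same holds for $Q$, so (2) gives

$$
MD\ge M\Delta-dB. \tag{6}
$$

*Step 4: Summing over rank arrays.* We claim that

$$
\sum_R\gamma(R)\frac{V_\tau(R)}{p(R)}\le3^{dN}(eM)^{6dN}. \tag{7}
$$

For $z$ of type $\tau$, put $g_z(j)=\ell(z[j])-\ell(x[j])$. The left side of (7) equals

$$
\frac1{\prod_{k,i}a_{k,i}}\int_{z\text{ of type }\tau}\ \sum_R\prod_m\gamma(R_m)e^{g_z(R_m)}\,dz. \tag{8}
$$

We apply Lemma 5.5 to the distribution proportional to $\gamma e^{g_z}$. We use the common refinement of the blocks of $\tau$ and $\sigma$, which has at most $2N$ blocks per axis. To check the hypothesis, rewrite (4) as

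$$
\gamma(j)=e^{\Phi(j)}\prod_k\rho_k(j_k),\qquad\Phi(j)=(1-\lambda)\ell(x[j])+\lambda\tilde\ell(y[j]).
$$

When $j_k$ moves within a refined block, $\Phi$ changes by at most $Bh$, and $g_z$ by at most $2Bh$. Uniformity of the marginals means that

$$
\rho_k(i)\sum_{j:\,j_k=i}e^{\Phi(j)}\prod_{k'\ne k}\rho_{k'}(j_{k'})=\frac1M,
$$

so $\log\rho_k$ also changes by at most $Bh$. In total, $\gamma e^{g_z}$ changes by a factor of at most $e^{4Bh}\le e^{1/2}<2$. Lemma 5.5 now bounds the sum inside (8) by

$$
e^{-dM}(eM)^{6dN}\big(\mathbb E_\gamma e^{g_z}\big)^M.
$$

Next, $|g_z|\le dBh\le1/4$, so $e^{g_z}\le1+g_z+g_z^2$. Taylor's theorem, the Cauchy–Schwarz inequality and uniformity of the marginals give

$$
M\,\mathbb E_\gamma g_z\le\langle w,z-x\rangle+\tfrac12dB^2\|z-x\|_2^2,\qquad M\,\mathbb E_\gamma g_z^2\le dB^2\|z-x\|_2^2.
$$

Because $d\ge2$ and $dBh\le 1/4$, we have $\frac32dB^2\le1/(16h^2)$. Hence

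$$
\big(\mathbb E_\gamma e^{g_z}\big)^M\le\exp\Big(\langle w,z-x\rangle+\frac{\|z-x\|_2^2}{16h^2}\Big).
$$

The integral of the right side factors over the at most $dN$ blocks of $\tau$. By (3), Lemma 5.6 applies to every block, so the integral is at most $3^{dN}e^{dM}\prod_{k,i}a_{k,i}$. Substituting into (8) proves (7). By symmetry, (7) also holds with $\tilde V_\sigma/q$ in place of $V_\tau/p$.

*Step 5: Collecting the bounds.* By (5),

$$
\min\{V_\tau(R),\tilde V_\sigma(R)\}\le V_\tau(R)^{1-\lambda}\tilde V_\sigma(R)^\lambda\le e^{-MD}\gamma(R)\Big(\frac{V_\tau(R)}{p(R)}+\frac{\tilde V_\sigma(R)}{q(R)}\Big).
$$

Sum over $R$ using (7), apply (6), and sum over the pairs of types. The result is at most

$$
(M+1)^{2dN}(eM)^{6dN}\cdot2\cdot3^{dN}e^{dB}\cdot e^{-M\Delta}\le(eM)^{9dN}e^{-M\Delta}.
$$

Here we used $2\cdot3^{dN}e^{dB}\le(2e)^{dN}$, which holds since $N\ge4dB\ge8$. Finally, $N\le4.5\,dB$. ∎

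It remains to account for the unknown parameters.

**Theorem 5.8 (main result).** *If all $L$ families are $(B,r)$-regular at $M$, the maximum rank likelihood rule satisfies*

$$
\mathbf{err}_M\le L\,(2BM)^r(eM)^{42d^2B}\,e^{-M\Delta}.
$$

*Thus its error is at most $\alpha$, for all parameters and all continuous marginals, whenever*

$$
M\ge\frac{\log(L/\alpha)+r\log(2BM)+42d^2B\log(eM)}{\Delta}.
$$

*If $\Delta>0$ and $B,r$ do not depend on $M$, then as $\alpha\to0$,*

$$
M^*(\alpha)=\frac{\log(1/\alpha)}{\Delta}+O\big(\log\log(1/\alpha)\big).
$$

**Proof:** Divide $[0,1]^r$ into at most $(2BM)^r$ cubes of side at most $1/(BM)$. For each family $l'$, pick one parameter from every cube that meets its parameter set, and call the resulting set $S_{l'}$. Within a cube the log densities differ by at most $1/M$. Together with (R2), this gives

$$
\sup_{C\in\mathcal C_{l'}}\Lambda_C(R)\le e^2\max_{\eta\in S_{l'}}V_\eta(R).
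$$

Let the true copula be $C_\theta\in\mathcal C_l$. If the rule selects $l'\ne l$, then $\Lambda_{C_\theta}(R)$ is at most this quantity. It is also at most $eV_\theta(R)$. The error probability is therefore at most

$$
e^2\sum_{l'\ne l}\sum_{\eta\in S_{l'}}\sum_R\min\{V_\theta(R),V_\eta(R)\}.
$$

Lemma 5.7 gives the error bound, and the sample size condition is a rearrangement of it.

For the last claim, note that $\Delta<\infty$ because all $f_\theta$ are positive on the cube. The upper estimate follows from the sample size condition. The lower estimate follows from Corollary 5.2, by which error $\alpha$ requires $(M+1)\Delta+\log(16(M+1))\ge\log(1/\alpha)$. ∎

**Example 5.9.** The fixed grid constant $\delta$ can be wrong in either direction. Let $C_t$ be uniform on $[0,t]^2$ with probability $t$, and uniform on $[t,1]^2$ otherwise. Compare $C_{1/2-\varepsilon}$ with $C_{1/2+\varepsilon}$, for $0<\varepsilon<1/4$. By symmetry, they have the same Spearman's rho.

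On the $2\times2$ grid their signatures coincide. Thus $\delta=0$ and the earlier bound is empty, although $\Delta>0$.

On the equal $4\times4$ grid, the cell $[0,\frac14]\times[\frac12,\frac34]$ and its transpose have total mass at least $\varepsilon/2$ under one copula and zero under the other. Thus $\delta\ge\varepsilon/2$. However, a change of marginals turns both copulas into mixtures of the same two uniform squares, with weights $\frac12\pm\varepsilon$. Hence $\Delta\le-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$. For small $\varepsilon$, Corollary 5.2 shows that no rule comes close to the exponent $\delta$ when the marginals are unknown.

## 6 STANDARD FAMILIES AND NETWORKS

We now verify regularity for the six bivariate families in the selection experiment of Tenzer and Elidan [2014]. Throughout, each parameter ranges over a compact interval, which we rescale to $[0,1]$.

### 6.1 BOUNDED DENSITIES

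The Frank ($\theta\ne0$), Ali–Mikhail–Haq ($|\theta|<1$) and Farlie–Gumbel–Morgenstern ($|\theta|<1$) densities are positive on the closed square, and smooth jointly with $\theta$. They are therefore regular with $r=1$ and a constant $B$.

A tree network built from these families has the copula density $\prod_{(k,k')}c_{kk'}(u_k,u_{k'})$, where the product is over edges. It is regular with $r=d-1$ and $B=O(d)$. Theorem 5.8 thus also covers the joint selection of a tree and of the family on each edge.

### 6.2 UNBOUNDED DENSITIES

For the other three families we need (R2). We obtain it from a flow that moves extreme observations inward without changing their ranks.

**Lemma 6.1.** *Let $f=e^\ell$ be a $C^1$ probability density on $I^d$, where $I$ is an open interval. Let $v\in C^1(I)$ be such that solutions of $\dot x=-v(x)$ stay in $I$ for all positive times, and suppose that*

$$
\mathcal Av(x):=\sum_k\big[v(x_k)\partial_k\ell(x)+v'(x_k)\big]\le6\qquad\text{on }I^d.
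$$

*Suppose that the flow at time $1/(6M)$ maps $I$ into an interval $J$. Then, for $M$ draws from $f$ and every $R$,*

$$
\Pr(\text{ranks }R)\le e\Pr(\text{ranks }R,\text{ all draws in }J^d).
$$

**Proof:** Let $\psi_t$ be the flow, applied to each coordinate. Then

$$
\frac{d}{dt}\log\Big(f(\psi_t(x))\prod_k\psi_t'(x_k)\Big)=-\mathcal Av(\psi_t(x))\ge-6.
$$

At $t=1/(6M)$, the image of $f$ is therefore supported in $J^d$ and has density at most $e^{1/M}f$. The map is strictly increasing, so it preserves ranks. Take the product over the $M$ draws. ∎

**Lemma 6.2.** *The bivariate Gaussian ($|\theta|<1$), Clayton ($\theta>0$) and Gumbel ($\theta>1$) families are $(B,1)$-regular at $M$ with $B=O(\log^2M)$.*

**Proof:** In each case we apply Lemma 6.1 with a compact interval $J$ of length $O(\log M)$ that does not depend on $\theta$. We check that on $J^2$ the first and second $x$-derivatives of $\ell$ are $O(\log M)$, and that $\partial_\theta\ell=O(\log^2M)$. Mapping $J$ affinely onto $[0,1]$ then gives (R1) and (R2). When the coordinate $x_k$ below decreases in $u_k$, we take this affine map to be decreasing.

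To find $J$, note that if $v>0$ on $[b,\infty)$, every trajectory enters $(-\infty,b]$ within time $\int_b^\infty dx/v(x)$ and stays there. The left end is symmetric.

*Gaussian.* Use standard normal marginals and $v(x)=\sinh x$. Then $\partial_1\ell=-(x_1-\theta x_2)/(1-\theta^2)$, and symmetrically for $\partial_2\ell$. Rearrangement gives $|x_2\sinh x_1|+|x_1\sinh x_2|\le\sum_kx_k\sinh x_k$, so

$$
\mathcal Av\le\sum_k\big(\cosh x_k-\tfrac12x_k\sinh x_k\big)\le2.
$$

We can take $J=[-b,b]$ with $b=O(\log M)$. The derivative bounds hold because $\ell$ is quadratic in $x$.

*Clayton.* Use $x_k=-\log u_k\in(0,\infty)$ and $v(x)=\sinh(x/2)$. With $T=e^{\theta x_1}+e^{\theta x_2}-1$ and $\beta_k=e^{\theta x_k}/T\le1$,

$$
\ell=\log(1+\theta)+\theta(x_1+x_2)-(2+1/\theta)\log T,\qquad\partial_k\ell=\theta-(2\theta+1)\beta_k.
$$

The $\beta_k$ sum to at least one and are ordered like the positive numbers $v(x_k)$. Hence $\sum_k\beta_kv(x_k)\ge\frac12\sum_kv(x_k)$, and

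$$
\mathcal Av\le\tfrac12\sum_k\big(\cosh(x_k/2)-\sinh(x_k/2)\big)\le1.
$$

We can take $J=[0,b]$ with $b=O(\log M)$. The first two $x$-derivatives of $\ell$ are bounded, and $\partial_\theta\ell=O(\log M)$.

*Gumbel.* Use $x_k=\log s_k\in\mathbb R$, where $s_k=-\log u_k$. Put $A=(s_1^\theta+s_2^\theta)^{1/\theta}$ and $\beta_k=(s_k/A)^\theta$, so that $\beta_1+\beta_2=1$. Then

$$
\ell=-A+\theta(x_1+x_2)+(1-2\theta)\log A+\log(A+\theta-1).
$$

Its derivatives are $\partial_k\ell=\theta-\kappa\beta_k$, where

$$
\kappa=A+2\theta-1-\frac A{A+\theta-1}\in[A+2\theta-2,\ A+2\theta-1].
$$

Take $v=v_+-v_-$, with $v_+(x)=\exp(e^x/4)$ and $v_-(x)=e^{-x/2}$. The $\beta_k$ are ordered like the $v_+(x_k)$, and $s_k\le A$, so

$$
\mathcal Av_+\le\sum_ke^{s_k/4}\Big(\theta-\frac\kappa2+\frac A4\Big)\le\Big(1-\frac A4\Big)\sum_ke^{s_k/4}\le4-\frac A2 .
$$

For the last inequality, use $(1-t)e^t\le1$ when $A\le4$, and $e^{s_k/4}\ge1$ when $A>4$.

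The $\beta_k$ are ordered oppositely to the $v_-(x_k)$, and $\beta_k\le(s_k/A)^{1/2}$, so

$$
\mathcal A(-v_-)\le\sum_ks_k^{-1/2}\Big(A\beta_k+(2\theta-1)\big(\beta_k-\tfrac12\big)\Big)\le2\sqrt A.
$$

Adding the two bounds gives $\mathcal Av\le4-A/2+2\sqrt A\le6$.

The function $v$ increases from $-\infty$ to $\infty$, and we can take $J=[-b,\log b]$ with $b=O(\log M)$. On $J^2$, both $A$ and $|\log A|$ are $O(\log M)$. The derivative bounds follow from

$$
\partial_kA=\beta_kA,\qquad\partial_{k'}\beta_k=\theta\beta_k(\mathbf 1_{k=k'}-\beta_{k'}),\qquad\partial_\theta\log A=\theta^{-2}\sum_k\beta_k\log\beta_k,
$$

and from the fact that $\theta-1$ is bounded away from zero. ∎

Combining this section with Theorem 5.8 and Corollary 5.2 gives:

**Theorem 6.3.** *Consider pairwise disjoint candidates from the six families above, with parameters in compact intervals of the stated ranges. Then $0<\Delta<\infty$. With unknown parameters and unknown continuous marginals, the maximum rank likelihood rule has $\mathbf{err}_M=\exp(-M\Delta+O(\log^3M))$, and*

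$$
M^*(\alpha)=\frac{\log(1/\alpha)}\Delta+O\big((\log\log(1/\alpha))^3\big).
$$

## 7 SUMMARY

We strengthened the finite sample guarantee of Tenzer and Elidan [2014] in three ways. First, our bounds need neither the marginals nor the dependence parameter, and they hold in every dimension. Second, the constant $\Delta$ is optimal among all procedures, for arbitrary closed families. Third, for smooth parametric families the upper and lower bounds on the error differ only by a polynomial factor.

We did not optimize the degree of that polynomial, and we do not know whether the extra logarithms in Theorem 6.3 are necessary. The guarantees are statistical: we make no claim that either rule runs as fast as HELM.

## References

J. Balogh and H. Nguyen. A general law of large permanent. arXiv:1701.00354, 2017.

L. Baringhaus and R. Grübel. Pattern-based tests for two-dimensional copulas. arXiv:2605.13710, 2026.

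J. Borga, S. Das, S. Mukherjee, and P. Winkler. Large deviation principle for random permutations. arXiv:2206.04660, 2022.

L. M. Bregman. Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady*, 14, 1973.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299, 2016.

X. Chen and Y. Fan. Pseudo-likelihood ratio tests for semiparametric multivariate copula model selection. *Canadian Journal of Statistics*, 33, 2005.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

P. Groeneboom, Y. Lepage, and F. H. Ruymgaart. Rank tests for independence with best strong exact Bahadur slope. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

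J. Hájek. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Annals of Statistics*, 2, 1974.

W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 1965.

P. D. Hoff. Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics*, 1, 2007.

P. D. Hoff, X. Niu, and J. A. Wellner. Information bounds for Gaussian copulas. *Bernoulli*, 20, 2014.

X. Li, J. Liu, and Z. Ying. Chernoff index for Cox test of separate parametric families. *Annals of Statistics*, 46, 2018.

R. B. Nelsen. *An Introduction to Copulas*. Springer, second edition, 2006.

U. Olsson. Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika*, 44, 1979.

C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control*, 10, 1967.

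Y. Tenzer and G. Elidan. HELM: Highly efficient learning of mixed copula networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2014.
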